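\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title[Small noise limits in ergodic control]{The set of small noise limits
of a degenerate ergodic control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider ergodic control of a degenerate diffusion in $\R^d$ with Lipschitz
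data, under a Lyapunov condition. We prove that the limits of the optimal cost
under uniformly vanishing nondegenerate perturbations of the diffusion
coefficient form exactly the closed interval between the infimum and the
supremum of the unperturbed value over initial states. Thus some perturbation
always selects the minimal ergodic value, and all perturbations do so if and
only if the value does not depend on the initial state. The added noise can be
taken smooth, with covariance between $\eta_\eps I$ and $\eps^2I$ and condition
number at most $\Lambda$, provided that $\eps^2\log(1/\eta_\eps)\to\infty$ and
$\Lambda>d-1$. Neither condition can be weakened. With continuous covariances
obeying the same bounds, every ergodic occupation measure is a zero noise limit.
\end{abstract}

\maketitle

\section{Introduction}

The optimal long run average cost of a degenerate controlled diffusion may
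depend on the initial state. A small nondegenerate noise removes this
dependence, and following an idea of Kolmogorov (see \cite{ER}) one asks which
value survives as the noise vanishes. Suresh Kumar and Desai \cite{KD} obtained
the smallest one, under hypotheses on the small noise limits of invariant
measures. We determine, without such hypotheses, all the values that can
survive.

The state dynamics are
\begin{equation}\label{sde}
dX(t)=m(X(t),U(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x\in\R^d .
\end{equation}
Controls are relaxed and are taken in the weak formulation. Thus $\UU$ is a
compact metric space, and an admissible control is a progressively measurable
$\mathcal P(\UU)$-valued process $U$ on a filtered probability space carrying a
Wiener process $W$. The drift $m$ and the running cost $r$ are defined on
$\R^d\times\UU$ and are extended to $\mathcal P(\UU)$ by integration. Set
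\begin{gather*}
v(x)=\inf_{U}\ \liminf_{T\to\infty}\frac1T\,E_x\int_0^T r(X(t),U(t))\,dt,\\
\rho^*=\inf_{x}v(x),\qquad \rho^\dagger=\sup_x v(x).
\end{gather*}
In \cite{KD} the function $v$ is written $\rho^*_{\mathcal U}(\cdot)$. Our
$\rho^*$ is the ergodic value $\rho^*$ of that paper; see
\cite[Theorem 2.3]{KD} and Lemma \ref{lem:lp} below.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm,
$\|\cdot\|_\infty$ for the supremum norm and $B_R$ for the closed ball of radius
$R$ about the origin. With $a=\sigma\sigma^T$, put
\[
\cL^uf=\tfrac12\tr(a\nabla^2f)+m(\cdot,u)\cdot\nabla f,\qquad
H(x,q)=\min_{u\in\UU}\,[\,m(x,u)\cdot q+r(x,u)\,].
\]
The set of ergodic occupation measures is
\[
\cG=\Big\{\pi\in\mathcal P(\R^d\times\UU):\ \int\cL^uf(x)\,\pi(dx\,du)=0
\ \text{ for all }f\in C_c^\infty(\R^d)\Big\}.
\]
The following two assumptions are in force throughout.

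\begin{assumption*}[\bf A1]
The functions $m,r$ are continuous and $\sigma$ is bounded. There is $L\ge1$
such that $\sigma$, $m(\cdot,u)$ and $r(\cdot,u)$ are $L$-Lipschitz for all $u$.
\end{assumption*}

\begin{assumption*}[\bf L]
There are nonnegative inf-compact functions $V\in C^2(\R^d)$, $h\in C(\R^d)$ and
constants $k,c_0>0$ such that
\[
\cL^uV+c_0\|\nabla^2V\|\le k-h\quad\text{for all }u\in\UU,
\]
and $\max_u|r(x,u)|=o(h(x))$ as $|x|\to\infty$.
\end{assumption*}

This is the usual stability condition $\cL^uV\to-\infty$ with two additions. The
Hessian term keeps the perturbed dynamics stable, and it is no restriction when
$\nabla^2V$ is bounded. The growth condition lets costs pass to weak limits.
These two consequences are also used in \cite{KD}.

\begin{definition}\label{def:pert}
A \emph{coefficient} is a bounded Lipschitz map $\vs:\R^d\to\R^{d\times d'}$.
Matrices of different widths are compared after adding zero columns. A
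coefficient is \emph{nondegenerate} if $\vs\vs^T\ge\kappa I$ for some
$\kappa>0$. A \emph{small noise perturbation} is a family $(\sigma_\eps)$ of
nondegenerate coefficients with $\|\sigma_\eps-\sigma\|_\infty\to0$ as
$\eps\to0$.
\end{definition}

For small $\eps$, the problem with $\sigma_\eps$ in place of $\sigma$ has a value
$\rho_\eps$ that does not depend on the initial state.

Let us recall what is known. The perturbations in \cite{KD} are within $O(\eps)$
of $\sigma$, have ellipticity at least a power of $\eps$, and are Lipschitz
uniformly in $\eps$. The model case is $\sigma_\eps\sigma_\eps^T=a+\eps^2I$. The
selection theorem \cite[Theorem 2.1]{KD} states that
\begin{equation}\label{KD}
\liminf_{\eps\to0}\rho_\eps=\rho^*
\end{equation}
under either of two further hypotheses. Hypothesis (H1) asks that the state
marginal of each $\pi\in\cG$ be a limit point of the invariant measures of the
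perturbed dynamics under the same Markov control. Hypothesis (H2) asks that the
best cost of each stationary Markov control be nearly matched by a small noise
limit of invariant measures under a continuous control. Both require advance
knowledge of zero noise limits.

Such limits have mostly been studied without control, the classical reference
being \cite{FW}. Huang, Ji, Liu and Yi \cite[Theorem C]{HJLY} showed that a
suitable multiplicative noise concentrates the limit on a given strong local
attractor of a flow. They also showed that a strongly repelling equilibrium gets
no mass when the largest and smallest noise intensities remain comparable. Qi,
Shen and Yi \cite[Theorem 3.1]{QSY} showed that on a closed manifold any
invariant measure with a positive $W^{1,p}$ density, $p>d$, is selected by some
noise. In \cite{CDJZ} arbitrary invariant measures of a flow are obtained, but
with a noise that vanishes on a ball. With control, Arapostathis, Biswas and
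Borkar \cite{ABB} analysed selection among finitely many equilibria when the
control effort is expensive.

We make three contributions. First, under (A1) and (L) alone we prove that
\begin{equation}\label{main}
\Big\{\lim_{\eps\to0}\rho_\eps:\ (\sigma_\eps)\text{ a small noise perturbation
for which the limit exists}\Big\}=[\rho^*,\rho^\dagger];
\end{equation}
see Theorems \ref{thm:bounds} and \ref{thm:main}. In particular some
perturbation always gives $\rho_\eps\to\rho^*$. Moreover, \eqref{KD} holds for
every small noise perturbation if and only if $v$ is constant, and the lower
limit is then a limit (Theorem \ref{thm:criterion}). This replaces (H1) and (H2)
by a condition on the unperturbed problem only. Its sufficiency covers all the
perturbations of \cite{KD}. Its necessity refers to the larger class of
Definition \ref{def:pert}; see Remark \ref{rem:class}.

Second, we find exactly how uneven the noise must be allowed to be. Suppose that
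the added covariance lies between $\eta_\eps I$ and $\eps^2I$ and has condition
number at most $\Lambda$ at each point. Such noises produce the whole interval
\eqref{main} for every system if and only if
$\eps^2\log(1/\eta_\eps)\to\infty$ and $\Lambda>d-1$. The same conditions are
necessary for producing $\rho^*$ alone for every system (Theorem
\ref{thm:sharp}).

Third, we show that every $\pi\in\cG$ is a limit of ergodic occupation measures
of nondegenerate perturbations with continuous covariance (Theorem
\ref{thm:measures}). Without control, this says that every invariant probability
measure of a flow or degenerate diffusion satisfying (A1) and (L) is a zero noise
limit. The drift is not changed, and the measure need be neither attracting nor
absolutely continuous. The noises are more general than those used in the results
of \cite{HJLY,QSY} quoted above.

The inclusion $\subset$ in \eqref{main} rests on vanishing discount arguments of
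a kind familiar from \cite{AL,AB}, together with an analogue of the maximin
principle of \cite{GV}. The main point is the reverse inclusion. We give the
choice of the noise to a second player, and compare the resulting fully nonlinear
equation with the discounted degenerate problem. The comparison uses the doubling
of variables with a concave test function due to Ishii and Lions \cite{IL}. That
It\^o noise can stabilize an unstable equilibrium is classical \cite{Kh}.

Section 2 proves the bounds valid for all perturbations. Section 3 constructs the
selecting noises. Section 4 treats occupation measures and Section 5 proves
sharpness. The Appendix records the existence result for the auxiliary Dirichlet
problem.

\section{Degenerate ergodic control: bounds on small noise limits}

In this section we show that all limit points of $\rho_\eps$ lie in
$[\rho^*,\rho^\dagger]$. We write $v_\vs,\cG_\vs,\cL^u_\vs$ for the objects above
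when $\sigma$ is replaced by a coefficient $\vs$. Call $\vs$ \emph{stable} if
$\|\vs\vs^T-a\|_\infty\le2c_0$. A small noise perturbation is stable for small
$\eps$. For stable $\vs$ we have $\cL^u_\vs V\le k-h$. By It\^o's formula,
localization and Fatou's lemma, every control then satisfies
\begin{equation}\label{lyap}
E_xV(X(T))+E_x\int_0^Th(X(t))\,dt\le V(x)+kT .
\end{equation}

Let $X,X'$ be driven by the same control and Wiener process, with coefficients
$\vs,\vs'$ and initial states $x,x'$. Gronwall's inequality gives
\begin{equation}\label{gronwall}
E|X(t)-X'(t)|^2\le e^{Ct}\big(|x-x'|^2+2t\|\vs-\vs'\|_\infty^2\big),
\qquad C=2L+2\,\mathrm{Lip}(\vs)^2 .
\end{equation}
The Lipschitz constant of $\vs'$ does not enter. For bounded $r$ and $\alpha>0$
let
\[
w^\vs_\alpha(x)=\inf_UE_x\int_0^\infty e^{-\alpha t}r(X(t),U(t))\,dt,
\qquad w_\alpha=w_\alpha^\sigma .
\]
Then $\alpha|w^\vs_\alpha|\le\|r\|_\infty$. By \eqref{gronwall} and dominated
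convergence, $w^\vs_\alpha$ is continuous, and for fixed $\alpha$ and $\vs$,
\begin{equation}\label{wstab}
\|w^{\vs'}_\alpha-w^\vs_\alpha\|_\infty\to0\quad\text{as }\|\vs'-\vs\|_\infty\to0 .
\end{equation}

We use the following standard results, in which $\vs$ is stable and $r$ is
bounded.
\begin{itemize}
\item[(F1)] For each $\pi\in\cG_\vs$ there is a stationary admissible pair
$(X,U)$, with a random initial state, whose one-dimensional marginal is $\pi$
(\cite{St}, \cite[Chapter 6]{ABG}).
\item[(F2)] For every $x$ and every control, the function
\[
T\mapsto E_x\Big[\int_0^Te^{-\alpha t}r(X(t),U(t))\,dt
+e^{-\alpha T}w^\vs_\alpha(X(T))\Big]
\]
is nondecreasing. For each $x$ there is a control for which it is constant
\cite{ENJ}.
\item[(F3)] Let $\vs$ be nondegenerate. Then $v_\vs$ is constant, and the state
marginal of each $\pi\in\cG_\vs$ has a strictly positive continuous density.
Every measurable stationary Markov control is admissible. The function
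$w=w^\vs_\alpha$ is in $C^2(\R^d)$ and solves
$\alpha w=\frac12\tr(\vs\vs^T\nabla^2w)+H(x,\nabla w)$
\cite[Chapters 2 and 3]{ABG}.
\end{itemize}
The first lemma is also known, and we include the short proof.

\begin{lemma}\label{lem:lp}
Let $\vs$ be stable and $r$ bounded. Then $\int h\,d\pi\le k$ for all
$\pi\in\cG_\vs$, and
\[
\inf_xv_\vs(x)=\min_{\pi\in\cG_\vs}\int r\,d\pi .
\]
\end{lemma}

\begin{proof}
By \eqref{lyap}, the mean empirical measures of $(X,U)$ started at $x$ are tight.
By It\^o's formula, their limit points as $T\to\infty$ lie in $\cG_\vs$. Hence
$v_\vs(x)\ge\inf_{\cG_\vs}\int r\,d\pi$.

Given $\pi\in\cG_\vs$, take the pair in (F1) and condition on $X(0)$. Fatou's
lemma applied to the time averages of $r$ gives $\int r\,d\pi\ge\inf v_\vs$.
Applied to those of $-\min(h,j)$, together with \eqref{lyap}, it gives
$\int\min(h,j)\,d\pi\le k$ for every $j$. So $\int h\,d\pi\le k$. The closed set
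$\cG_\vs$ is therefore compact, and the minimum is attained.
\end{proof}

\begin{remark}\label{rem:trunc}
For general $r$ let $r_j=\max(-j,\min(r,j))$. By (L),
$|r-r_j|\le\delta_j(1+h)$ with $\delta_j\to0$. Replacing $r$ by $r_j$ changes
$v_\vs(x)$ and $\int r\,d\pi$ by at most $\delta_j(1+k)$, uniformly in $x$, in
stable $\vs$ and in $\pi\in\cG_\vs$. So $\rho^*$ and $\rho^\dagger$ are finite,
and Lemma \ref{lem:lp} and the constancy of $v_\vs$ in (F3) hold for general $r$.
For the same reason it suffices to prove Theorem \ref{thm:bounds} and Lemma
\ref{lem:ends} for bounded $r$.
\end{remark}

For bounded $r$ and large $R$ put
\[
b=2\|r\|_\infty,\qquad \beta_R=\frac{bk}{\inf_{|x|>R}h(x)} .
\]
Then $\beta_R\to0$ as $R\to\infty$.

\begin{lemma}\label{lem:sandwich}
Let $\vs$ be stable and $r$ bounded. For all $\alpha>0$ and $x\in\R^d$,
\[
\min_{B_R}\alpha w^\vs_\alpha-\beta_R\ \le\ v_\vs(x)\ \le\
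\max_{B_R}\alpha w^\vs_\alpha+\beta_R .
\]
\end{lemma}

\begin{proof}
Write $w=w^\vs_\alpha$. Integrating $e^{\alpha t}$ against the nondecreasing
function in (F2), we get
\[
E_x\int_0^Tr(X(t),U(t))\,dt\ \ge\ E_x\int_0^T\alpha w(X(t))\,dt+w(x)-E_xw(X(T)).
\]
This holds for every control, and for one control it is an equality for all $T$.
By \eqref{lyap}, the upper limit of the expected fraction of time spent outside
$B_R$ is at most $k/\inf_{|y|>R}h(y)$. The oscillation of $\alpha w$ is at most
$b$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\vs$ be stable and $r$ bounded. For every $R$,
\[
\lambda:=\limsup_{\alpha\to0}\ \max_{B_R}\alpha w^\vs_\alpha\ \le\ \sup_xv_\vs(x).
\]
\end{lemma}

\begin{proof}
Fix $\theta>0$, and let $x_\alpha$ maximize $w^\vs_\alpha-\theta V$ over $\R^d$.
Then
\begin{equation}\label{maxpt}
w^\vs_\alpha(y)\le w^\vs_\alpha(x_\alpha)+\theta\,(V(y)-V(x_\alpha)),\qquad y\in\R^d .
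\end{equation}
Take $y=X(T)$ and use (F2) and \eqref{lyap}. For every control and every $T>0$ we
obtain
\begin{equation}\label{maxineq}
(1-e^{-\alpha T})\,w^\vs_\alpha(x_\alpha)\le
E_{x_\alpha}\!\int_0^T\! e^{-\alpha t}r(X,U)\,dt
+\theta e^{-\alpha T}E_{x_\alpha}\!\int_0^T\!\big(k-h(X)\big)\,dt .
\end{equation}
Divide by $T$ and let $T\downarrow0$, using Fatou's lemma for the term containing
$h$. This gives $\theta h(x_\alpha)\le b+\theta k$. So the points $x_\alpha$ stay
in a compact set.

Choose $\alpha_j\to0$ realizing $\lambda$, with $x_{\alpha_j}\to\bar x$ and
$\alpha_jw^\vs_{\alpha_j}(x_{\alpha_j})\to\lambda'$. By \eqref{maxpt} and
$V\ge0$, we have $\lambda'\ge\lambda$. Keep the control and $T$ fixed, and pass
to the limit in \eqref{maxineq} using \eqref{gronwall} and $h\ge0$:
\[
T\lambda\le E_{\bar x}\int_0^Tr(X(t),U(t))\,dt+\theta kT .
\]
The point $\bar x$ depends on neither the control nor $T$. Hence
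$v_\vs(\bar x)\ge\lambda-\theta k$. Since $\theta$ is arbitrary, the lemma
follows.
\end{proof}

\begin{theorem}\label{thm:bounds}
Assume (A1) and (L). If $\vs_j,\vs$ are stable and $\|\vs_j-\vs\|_\infty\to0$,
then
\[
\inf v_\vs\le\liminf_{j\to\infty}\,\inf v_{\vs_j}\le
\limsup_{j\to\infty}\,\sup v_{\vs_j}\le\sup v_\vs .
\]
In particular, every small noise perturbation satisfies
\[
\rho^*\le\liminf_{\eps\to0}\rho_\eps\le\limsup_{\eps\to0}\rho_\eps\le\rho^\dagger .
\]
\end{theorem}

\begin{proof}
We may take $r$ bounded. Let $\pi_j\in\cG_{\vs_j}$ be minimizers as in Lemma
\ref{lem:lp}. They are tight. Their limit points lie in $\cG_\vs$, because
$\cL^u_{\vs_j}f\to\cL^u_\vs f$ uniformly for $f\in C_c^\infty(\R^d)$. This proves
the first inequality. By Lemma \ref{lem:sandwich} and \eqref{wstab},
\[
\limsup_{j\to\infty}\,\sup v_{\vs_j}\le\max_{B_R}\alpha w^\vs_\alpha+\beta_R .
\]
Let $\alpha\to0$ using Lemma \ref{lem:max}, and then let $R\to\infty$.
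\end{proof}

\begin{remark}
For a single given perturbation, the first part of the proof and Remark
\ref{rem:trunc} show the following. The equality \eqref{KD} holds if and only if
some minimizer $\pi\in\cG$ is a limit of measures
$\pi_j\in\cG_{\sigma_{\eps_j}}$ with $\eps_j\to0$. The purpose of (H1) and (H2) in
\cite{KD} is to supply such an approximation.
\end{remark}

\section{Degenerate ergodic control: selection by the noise}

In this section we show that every point of $[\rho^*,\rho^\dagger]$ is selected.
Fix $\Lambda\ge1$ and numbers $0<\eta_\eps\le\eps^2$. Set
\[
\cA_\eps=\big\{A=A^T:\ \eta_\eps I\le A\le\eps^2I,\ \
\lambda_{\max}(A)\le\Lambda\,\lambda_{\min}(A)\big\}.
\]
This set is compact, and it is convex because $\lambda_{\max}$ is convex and
$\lambda_{\min}$ is concave. Let $\cN_\eps$ be the set of $C^\infty$ maps
$A:\R^d\to\cA_\eps$ that equal $\eps^2I$ outside a compact set. We consider
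\begin{equation}\label{sdeA}
dX(t)=m(X(t),U(t))\,dt+\sigma(X(t))\,dW(t)+A(X(t))^{1/2}\,dW'(t),
\end{equation}
where $W'$ is a Wiener process independent of $W$.

For $A\in\cN_\eps$, the coefficient $\sigma_A=(\sigma,A^{1/2})$ is nondegenerate
and $\|\sigma_A-\sigma\|_\infty\le\sqrt d\,\eps$. We always take $\eps\le1$ with
$\sqrt d\,\eps^2\le2c_0$, so that $\sigma_A$ is stable. Let $\rho[A]$ denote the
constant $v_{\sigma_A}$. We assume:

\begin{assumption*}[\bf E]
$\Lambda>d-1$, and $\eps^2\log(1/\eta_\eps)\to\infty$ as $\eps\to0$.
\end{assumption*}

This concerns only the class of noises, not the control problem. For instance, one
may take $\Lambda=d$ and $\eta_\eps=\eps^2e^{-1/\eps^3}$. We begin with the test
function.

\begin{lemma}\label{lem:barrier}
Assume (E), and fix $D\ge1$ and $b\ge0$. There are numbers $\omega_\eps\to0$ and,
for each small $\eps$, a function $\Phi\in C^2(\R^d)$ with $\Phi\ge0=\Phi(0)$ and
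the following property. For every $z\in\R^d$ there is $A\in\cA_\eps$ such that
\begin{equation}\label{barrier}
\tfrac12\tr\big((A+S)\nabla^2\Phi(z)\big)+L|z|\,|\nabla\Phi(z)|+\min(L|z|,b)
\le\omega_\eps+(b+1)\mathbf 1_{\{|z|>D\}}
\end{equation}
for all symmetric $S\ge0$ with $\tr S\le L^2|z|^2+d\eta_\eps$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_\eps$, and take $\eps$ so small that $\eta\le\eps^2/\Lambda$. Put
\begin{gather*}
p=1-\frac{d-1}{\Lambda}\in(0,1],\qquad L_1=L+\frac{L^2}2,\qquad
N=\frac{4(L_1D+b)}{\eps^2}\ge4,\\
M=2De^{ND},\qquad \omega_\eps=(d+L_1+L)\,M\eta^{p/4}.
\end{gather*}
By (E), $\omega_\eps\to0$. Define
\[
g(t)=M\,t\,(t^2+\eta)^{(p-2)/2}e^{-Nt},\qquad \Phi(z)=\int_0^{|z|}g(t)\,dt .
\]
Since $g\in C^1([0,\infty))$ and $g(0)=0$, we have $\Phi\in C^2(\R^d)$. With
$t=|z|$ and $\nu=z/|z|$,
\[
|\nabla\Phi(z)|=g(t),\qquad
\nabla^2\Phi(z)=g'(t)\,\nu\otimes\nu+\frac{g(t)}t\,(I-\nu\otimes\nu).
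\]
At $t=0$ we read $g(t)/t$ as $g'(0)$. For $t>0$,
\begin{equation}\label{logder}
\frac{g'(t)}{g(t)}=\frac1t-\frac{(2-p)t}{t^2+\eta}-N
=-\frac{1-p}{t}+\frac{(2-p)\eta}{t(t^2+\eta)}-N .
\end{equation}
Hence $\nabla^2\Phi(z)\le(g(t)/t)I\le M\eta^{(p-2)/2}I$, and so
\begin{equation}\label{Sterm}
\tfrac12\tr(S\nabla^2\Phi(z))+Lt\,g(t)\le L_1t\,g(t)+\tfrac d2M\eta^{p/2}.
\end{equation}

Suppose first that $t\le\eta^{1/4}$, and take $A=\eta I$. Then
\[
\tfrac12\tr(A\nabla^2\Phi(z))\le\tfrac d2M\eta^{p/2},\qquad
t\,g(t)\le Mt^p\le M\eta^{p/4},\qquad Lt\le LM\eta^{p/4}.
\]
With \eqref{Sterm}, the left side of \eqref{barrier} is at most $\omega_\eps$.

Suppose now that $t>\eta^{1/4}$, and take
$A=\eps^2\nu\otimes\nu+(\eps^2/\Lambda)(I-\nu\otimes\nu)\in\cA_\eps$. By
\eqref{logder} and the choice of $p$,
\[
\tr(A\nabla^2\Phi(z))=\eps^2\Big(g'(t)+(1-p)\frac{g(t)}t\Big)
\le\eps^2g(t)\Big(\frac{2\eta}{t^3}-N\Big)\le-\frac{\eps^2N}2\,g(t).
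\]
With \eqref{Sterm}, the left side of \eqref{barrier} is at most
\[
\big(L_1(t-D)-b\big)\,g(t)+b+\omega_\eps .
\]
If $t\le D$, we use $t^2+\eta\le2t^2$ to get
$g(t)\ge\frac12Mt^{p-1}e^{-Nt}\ge D^p\ge1$. The first term is then at most $-b$.
If $t>D$, then $g(t)\le2De^{-N(t-D)}$, and the first term is at most
$2DL_1/N\le1$. This proves \eqref{barrier}.
\end{proof}

Let $r$ be bounded. For $\alpha>0$ and $n\ge1$, consider in the interior of
$B_{n+1}$ the equations
\begin{equation}\label{isaacs}
\begin{aligned}
\alpha\varphi^+&=\tfrac12\max_{A\in\cA_\eps}\tr\big((a+A)\nabla^2\varphi^+\big)
+H(x,\nabla\varphi^+),\\
\alpha\varphi^-&=\tfrac12\min_{A\in\cA_\eps}\tr\big((a+A)\nabla^2\varphi^-\big)
+H(x,\nabla\varphi^-),
\end{aligned}
\end{equation}
with $\varphi^\pm=0$ on $\partial B_{n+1}$. By Lemma \ref{lem:dirichlet} they have
solutions that are $C^2$ in the interior and continuous on $B_{n+1}$, with
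$\alpha|\varphi^\pm|\le\|r\|_\infty$. The next lemma compares $\varphi^\pm$ at one
point with the degenerate value $w_\alpha$ at any other point.

\begin{lemma}\label{lem:compare}
Assume (E), let $r$ be bounded and let $\theta>0$. Choose $D\ge1$ with
$\theta h(x)\ge b+1$ for $|x|>D/2$, where $b=2\|r\|_\infty$. For small $\eps$, let
$\Phi,\omega_\eps$ be as in Lemma \ref{lem:barrier}. Then for every $\alpha>0$ and
all sufficiently large $n$,
\[
\pm\,\alpha\big(w_\alpha(y)-\varphi^\pm(x)\big)\le
2\theta k+\omega_\eps+\alpha\big(\Phi(x-y)+\theta V(x)+\theta V(y)\big)
\]
for all $x\in B_{n+1}$ and $y\in\R^d$.
\end{lemma}

\begin{proof}
We use only two properties of $H$:
\begin{align}
H(y,q)-H(x,q)&\le L|x-y|\,|q|+\min(L|x-y|,b),\label{Hx}\\
H(x,q+q')-H(x,q)&\le\max_u\,m(x,u)\cdot q'.\label{Hq}
\end{align}
Let $0<\kappa\le\eta_\eps$, and let $w\in C^2(\R^d)$ be the discounted value for
the coefficient $(\sigma,\sqrt\kappa I)$. By \eqref{wstab}, it suffices to prove
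the estimate for $w$ in place of $w_\alpha$, with $n$ independent of $\kappa$.

Take $n$ so large that $\theta V>2b/\alpha+2\theta V(0)$ on $\partial B_{n+1}$.
Put $\varphi=\varphi^+$ and
\[
\Psi(x,y)=(w-\theta V)(y)-(\varphi+\theta V)(x)-\Phi(x-y).
\]
Since $V$ is inf-compact, $\Psi$ attains its maximum over $B_{n+1}\times\R^d$ at
some $(\bar x,\bar y)$. For $x\in\partial B_{n+1}$ we have $\Psi(x,y)<\Psi(0,0)$,
so $\bar x$ is an interior point. Set
\[
z=\bar x-\bar y,\qquad P=\nabla^2(\varphi+\theta V)(\bar x),\qquad
Q=\nabla^2(w-\theta V)(\bar y).
\]
The first and second order conditions at the maximum are
\begin{gather*}
\nabla(\varphi+\theta V)(\bar x)=\nabla(w-\theta V)(\bar y)=-\nabla\Phi(z)=:q,\\
\zeta^TQ\zeta-\xi^TP\xi\le(\xi-\zeta)^T\nabla^2\Phi(z)(\xi-\zeta),
\qquad\xi,\zeta\in\R^d .
\end{gather*}
Let $A$ be the matrix that Lemma \ref{lem:barrier} assigns to $z$. Sum the last
inequality over the pairs $(\xi,\zeta)$ of corresponding columns of
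$(\sigma(\bar x),A^{1/2},0)$ and $(\sigma(\bar y),0,\sqrt\kappa I)$. This gives
\begin{equation}\label{second}
\tr\big((a(\bar y)+\kappa I)Q\big)-\tr\big((a(\bar x)+A)P\big)
\le\tr\big((A+S)\nabla^2\Phi(z)\big),
\end{equation}
where $S=(\sigma(\bar x)-\sigma(\bar y))(\sigma(\bar x)-\sigma(\bar y))^T+\kappa I$.
Note that $S\ge0$ and $\tr S\le L^2|z|^2+d\eta_\eps$.

Both $A$ and $\kappa I$ have norm at most $2c_0$. So the equations for $w$ and
$\varphi$, together with \eqref{Hq} and (L), give
\begin{align*}
\alpha w(\bar y)&\le\tfrac12\tr\big((a(\bar y)+\kappa I)Q\big)+H(\bar y,q)
+\theta\,(k-h(\bar y)),\\
\alpha\varphi(\bar x)&\ge\tfrac12\tr\big((a(\bar x)+A)P\big)+H(\bar x,q)
-\theta\,(k-h(\bar x)).
\end{align*}
Subtract, and apply \eqref{second}, \eqref{Hx} and \eqref{barrier}:
\[
\alpha\big(w(\bar y)-\varphi(\bar x)\big)\le
2\theta k+\omega_\eps+(b+1)\mathbf 1_{\{|z|>D\}}-\theta h(\bar x)-\theta h(\bar y).
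\]
If $|z|>D$, one of $\bar x,\bar y$ lies outside $B_{D/2}$. So the right side is
always at most $2\theta k+\omega_\eps$. Since
$\Psi(x,y)\le\Psi(\bar x,\bar y)\le w(\bar y)-\varphi(\bar x)$, the estimate for
$\varphi^+$ follows.

The functions $-\varphi^-$ and $-w$ solve the same equations as $\varphi^+$ and
$w$, with $H$ replaced by $-H(x,-q)=\max_u[m(x,u)\cdot q-r(x,u)]$. This
Hamiltonian also satisfies \eqref{Hx} and \eqref{Hq}. The same argument therefore
gives the estimate for $\varphi^-$.
\end{proof}

\begin{lemma}\label{lem:ends}
Assume (E). Then
\[
\lim_{\eps\to0}\ \sup_{A\in\cN_\eps}\rho[A]=\rho^\dagger,\qquad
\lim_{\eps\to0}\ \inf_{A\in\cN_\eps}\rho[A]=\rho^* .
\]
\end{lemma}

\begin{proof}
We may take $r$ bounded. By Theorem \ref{thm:bounds}, all limit points of both
quantities lie in $[\rho^*,\rho^\dagger]$. Fix $\delta>0$. It suffices to find,
for every small $\eps$, an element of $\cN_\eps$ with value at least
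$\rho^\dagger-7\delta$ and one with value at most $\rho^*+7\delta$.

We choose the parameters in the following order. Take $R$ with $\beta_R\le\delta$,
and put $\theta=\delta/(2k)$. Let $\eps$ be any number so small that Lemma
\ref{lem:compare} applies and $\omega_\eps\le\delta$. Since $\Phi$ does not depend
on $\alpha$, we can then take $\alpha$ so small that
\[
\alpha\big(\Phi(x-y)+\theta V(x)+\theta V(y)\big)\le\delta,\qquad x,y\in B_R .
\]
Finally take $n>R$ so large that Lemma \ref{lem:compare} holds and
\begin{equation}\label{nchoice}
b\,\Big(\max_{B_R}V+\frac k\alpha\Big)\le\delta\min_{\partial B_n}V,
\qquad \min_{\partial B_n}V>0 .
\end{equation}
By Lemma \ref{lem:sandwich}, $\max_{B_R}\alpha w_\alpha\ge\rho^\dagger-\delta$ and
$\min_{B_R}\alpha w_\alpha\le\rho^*+\delta$. Applying Lemma \ref{lem:compare} at
the points $y$ where these extrema are attained, we get
\begin{equation}\label{phibounds}
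\alpha\varphi^+\ge\rho^\dagger-4\delta,\qquad
\alpha\varphi^-\le\rho^*+4\delta\qquad\text{on }B_R .
\end{equation}

We now construct the noise from $\varphi^+$. Since $\nabla^2\varphi^+$ is
continuous, each point of $B_n$ has an open neighbourhood in the interior of
$B_{n+1}$ on which one constant matrix of $\cA_\eps$ attains the maximum in
\eqref{isaacs} up to $\delta$. Take a finite subcover of $B_n$, and add the set
$\R^d\setminus B_n$ with the matrix $\eps^2I$. Combine these matrices by a smooth
partition of unity subordinate to this cover. As $\cA_\eps$ is convex, we obtain
$A\in\cN_\eps$ with
\begin{equation}\label{subsol}
\cL^u_{\sigma_A}\varphi^++r(\cdot,u)\ge\alpha\varphi^+-\delta
\quad\text{on }B_n,\ \text{ for all }u\in\UU .
\end{equation}

Run \eqref{sdeA} from $x\in B_R$ under any control, and let $\tau$ be the hitting
time of $\partial B_n$. It\^o's formula for $e^{-\alpha t}V(X(t))$ gives
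\[
E_x[e^{-\alpha\tau}]\,\min_{\partial B_n}V\le V(x)+k/\alpha .
\]
So $b\,E_x[e^{-\alpha\tau}]\le\delta$ by \eqref{nchoice}. Apply It\^o's formula to
$e^{-\alpha t}\varphi^+(X(t))$ up to time $\tau$. By \eqref{subsol} and
$\alpha|\varphi^+|\le\|r\|_\infty$,
\[
\alpha\varphi^+(x)\le\alpha E_x\int_0^\infty e^{-\alpha t}r(X(t),U(t))\,dt
+\delta+b\,E_x[e^{-\alpha\tau}].
\]
With \eqref{phibounds}, this shows that
$\alpha w_\alpha^{\sigma_A}\ge\rho^\dagger-6\delta$ on $B_R$. By Lemma
\ref{lem:sandwich}, $\rho[A]\ge\rho^\dagger-7\delta$.

For the other end, construct $A\in\cN_\eps$ in the same way from the minimum in
the equation for $\varphi^-$. Let $u(x)$ be a measurable minimizer in
$H(x,\nabla\varphi^-(x))$ on $B_n$, extended by a constant outside $B_n$. This
Markov control is admissible by (F3), and
\[
\cL^{u(x)}_{\sigma_A}\varphi^-(x)+r(x,u(x))\le\alpha\varphi^-(x)+\delta,
\qquad x\in B_n .
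\]
The same use of It\^o's formula, under this control, gives
$\alpha w_\alpha^{\sigma_A}\le\alpha\varphi^-+2\delta\le\rho^*+6\delta$ on $B_R$.
By Lemma \ref{lem:sandwich}, $\rho[A]\le\rho^*+7\delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1), (L) and (E). For every function $c:(0,1]\to[\rho^*,\rho^\dagger]$
there are $A_\eps\in\cN_\eps$ such that
\[
\lim_{\eps\to0}\big(\rho[A_\eps]-c(\eps)\big)=0 .
\]
In particular \eqref{main} holds, and there are $A_\eps\in\cN_\eps$ with
$\lim_{\eps\to0}\rho[A_\eps]=\rho^*$.
\end{theorem}

\begin{proof}
Let $A^0,A^1\in\cN_\eps$, and put $A^s=(1-s)A^0+sA^1\in\cN_\eps$ for $s\in[0,1]$.
The map $s\mapsto\sigma_{A^s}$ is continuous in the supremum norm, and each
$v_{\sigma_{A^s}}$ is constant. Theorem \ref{thm:bounds}, applied with
$\vs=\sigma_{A^s}$, shows that $s\mapsto\rho[A^s]$ is continuous. Hence
$\{\rho[A]:A\in\cN_\eps\}$ is an interval. By Lemma \ref{lem:ends}, its endpoints
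tend to $\rho^*$ and $\rho^\dagger$. So its distance from $c(\eps)$ tends to zero.
\end{proof}

\begin{theorem}\label{thm:criterion}
Assume (A1) and (L). The following are equivalent.
\begin{enumerate}
\item[(i)] The value $v(x)$ does not depend on $x$.
\item[(ii)] $\lim_{\eps\to0}\rho_\eps=\rho^*$ for every small noise perturbation.
\item[(iii)] $\liminf_{\eps\to0}\rho_\eps=\rho^*$ for every small noise
perturbation.
\item[(iv)] $\lim_{\eps\to0}\rho_\eps$ exists for every small noise perturbation.
\end{enumerate}
Under (E), the equivalence remains true if (ii)--(iv) are required only for the
perturbations $\sigma_{A_\eps}$ with $A_\eps\in\cN_\eps$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:bounds}, (i) implies (ii), and (ii) implies (iii) and (iv). If
(i) fails, then $\rho^*<\rho^\dagger$. Theorem \ref{thm:main} with
$c\equiv\rho^\dagger$ shows that (iii) fails. With $c$ oscillating between $\rho^*$
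and $\rho^\dagger$, it shows that (iv) fails.
\end{proof}

\begin{remark}
Condition (i) is pointwise. It assumes neither a solution of the ergodic HJB
equation nor any uniformity in $x$. It holds for the asymptotically flat dynamics
of \cite[Section 3]{KD}, where two trajectories with the same control approach each
other in mean square. It holds for uniquely ergodic uncontrolled dynamics. It also
holds when $\sigma=0$ and every state can be steered in finite time to a minimum
point of $v$.
\end{remark}

\section{Selection of ergodic occupation measures}

In this section we apply Lemma \ref{lem:ends} to many running costs at once, and so
pass from values to measures.

\begin{theorem}\label{thm:measures}
Assume (A1), (L) and (E), and let $\pi\in\cG$. For small $\eps$ there are
continuous maps $A_\eps:\R^d\to\cA_\eps$, equal to $\eps^2I$ outside a compact set,
and measures $\pi_\eps\in\mathcal P(\R^d\times\UU)$ such that
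\begin{equation}\label{occ}
\int\Big(\cL^uf+\tfrac12\tr(A_\eps\nabla^2f)\Big)\,d\pi_\eps=0,
\qquad f\in C_c^\infty(\R^d),
\end{equation}
and $\pi_\eps\to\pi$ weakly as $\eps\to0$.
\end{theorem}

\begin{proof}
Let $\mathcal C_\eps$ be the convex hull of $\bigcup_{A\in\cN_\eps}\cG_{\sigma_A}$.
Let $f_1,f_2,\dots$ be bounded Lipschitz functions on $\R^d\times\UU$ that
determine weak convergence. Fix $l$, and put
$F(\pi')=(\int f_j\,d\pi')_{j\le l}\in\R^l$. Since $F(\mathcal C_\eps)$ is convex,
\[
\operatorname{dist}\big(F(\pi),F(\mathcal C_\eps)\big)
=\max_{|\xi|\le1}\ \inf_{\pi'\in\mathcal C_\eps}\xi\cdot\big(F(\pi')-F(\pi)\big).
\]
For fixed $\xi$, apply Lemmas \ref{lem:lp} and \ref{lem:ends} to the running cost
$\sum_{j\le l}\xi_jf_j$. They show that the inner infimum tends to
$\min_{\pi'\in\cG}\xi\cdot(F(\pi')-F(\pi))\le0$. The inner infimum is Lipschitz in
$\xi$, uniformly in $\eps$. So the convergence is uniform on $|\xi|\le1$, and the
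distance tends to zero. A diagonal argument in $l$ gives
$\pi_\eps\in\mathcal C_\eps$ with $\pi_\eps\to\pi$.

Write $\pi_\eps$ as a finite convex combination $\sum_is_i\pi^i$, with
$\pi^i\in\cG_{\sigma_{A^i}}$ and $A^i\in\cN_\eps$. By (F3), the state marginal of
$\pi^i$ has a positive continuous density $\psi_i$. Set
\[
A_\eps=\frac{\sum_is_i\psi_iA^i}{\sum_is_i\psi_i}.
\]
This map is continuous, takes values in the convex set $\cA_\eps$, and equals
$\eps^2I$ outside a compact set. Moreover,
\[
\int\tr(A_\eps\nabla^2f)\,d\pi_\eps=\sum_is_i\int\tr(A^i\nabla^2f)\,d\pi^i ,
\]
which gives \eqref{occ}.
\end{proof}

\begin{corollary}
Assume (A1), (L) and (E), and suppose that there is no control. Let $\mu$ be any
invariant probability measure of \eqref{sde}. Then there are continuous maps
$A_\eps:\R^d\to\cA_\eps$ such that \eqref{sdeA} with $A=A_\eps$ has a unique
invariant probability measure $\mu_\eps$, and $\mu_\eps\to\mu$ weakly. If $m$ and
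$a$ are smooth, one can take $A_\eps\in\cN_\eps$.
\end{corollary}

\begin{proof}
We have $\mu\in\cG$, so Theorem \ref{thm:measures} applies. The matrix $a+A_\eps$
is bounded, continuous and uniformly positive definite. Hence the martingale
problem is well posed, and its solution is strong Feller and irreducible \cite{SV}.
It therefore has at most one invariant probability measure. By Echeverr\'ia's
theorem \cite[Theorem 4.9.17]{EK}, a probability measure satisfying \eqref{occ} is
invariant. If $m$ and $a$ are smooth, then so are the densities $\psi_i$, by
elliptic regularity.
\end{proof}

\section{Sharpness: a repelling equilibrium in $\R^d$}

In this section we show that both parts of (E) are necessary, even for selecting
$\rho^*$ in a problem without control.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$, $\Lambda\ge1$ and $0<\eta_\eps\le\eps^2$, and suppose that (E) fails.
Then there is an uncontrolled system satisfying (A1) and (L), with $\sigma=0$ and
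bounded $m,r$, such that
\[
\rho^*=0,\qquad \limsup_{\eps\to0}\ \inf_{A\in\cN_\eps}\rho[A]\ge\tfrac12 .
\]
\end{theorem}

\begin{proof}
For $\gamma>0$ let
\[
m(x)=\gamma\chi(|x|)\,x,\qquad r(x)=\min(2|x|,1),\qquad
\chi(t)=\begin{cases}1,&t\le1,\\ 2-t,&1\le t\le3,\\ -3/t,&t\ge3.\end{cases}
\]
Note that $|\chi|\le1$. Assumption (A1) holds. So does (L), with $V=|x|^2$,
$h=6\gamma|x|$, any $c_0$ and a suitable $k$. The origin is an equilibrium, and all
other orbits converge to the sphere $|x|=2$. Hence $v(0)=0$ and $v(x)=1$ for
$x\ne0$, so that $\rho^*=0$ and $\rho^\dagger=1$.

Let $A\in\cN_\eps$, and let $\mu$ be the invariant probability measure of
\eqref{sdeA}. Then $\rho[A]=\int r\,d\mu\ge1-\mu(B_{1/2})$. Since $m$ and $A$ are
bounded, a cutoff argument gives
\begin{equation}\label{test}
\int\Big(m\cdot\nabla\psi+\tfrac12\tr(A\nabla^2\psi)\Big)\,d\mu=0
\end{equation}
for every smooth $\psi$ with bounded first and second derivatives.

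Suppose first that $\eps^2\log(1/\eta_\eps)$ does not tend to infinity. Then
$\eta_\eps\ge e^{-C/\eps^2}$ along a sequence $\eps\to0$, for some $C>0$. For
$\psi=-e^{-\gamma|x|^2/(2\eps^2)}$, the identity \eqref{test} reads
\[
\int e^{-\gamma|x|^2/(2\eps^2)}
\Big[\gamma\chi(|x|)|x|^2+\tfrac12\tr A-\frac{\gamma}{2\eps^2}\,x^TAx\Big]\,d\mu=0 .
\]
The bracket is at least $\eta_\eps/2$ on $B_1$, and at least $-\frac32\gamma|x|^2$
everywhere. When $2\eps^2\le\gamma$, the function $t^2e^{-\gamma t^2/(2\eps^2)}$
decreases on $[1,\infty)$. Therefore
$\frac12\eta_\eps e^{-\gamma/(8\eps^2)}\mu(B_{1/2})\le\frac32\gamma
e^{-\gamma/(2\eps^2)}$, that is,
\begin{equation}\label{repel}
\mu(B_{1/2})\le3\gamma\,\eta_\eps^{-1}e^{-3\gamma/(8\eps^2)} .
\end{equation}
Choose $\gamma>8C/3$. Then $\inf_{\cN_\eps}\rho[A]\to1$ along the sequence.

Suppose next that $\Lambda\le d-1$. Then
$\tr A\ge\lambda_{\max}(A)+(d-1)\lambda_{\min}(A)\ge2\lambda_{\max}(A)$. For
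$\psi=\frac12\log(|x|^2+s)$ with $s>0$, it follows that
\[
\tr(A\nabla^2\psi)=\frac{\tr A}{|x|^2+s}-\frac{2\,x^TAx}{(|x|^2+s)^2}\ge0 .
\]
So \eqref{test} gives $\int\chi(|x|)\,|x|^2(|x|^2+s)^{-1}\,d\mu\le0$. Since $\mu$
has a density, letting $s\to0$ yields $\int\chi(|x|)\,d\mu\le0$. Hence
$\mu(B_1)\le1-\mu(B_1)$, and $\rho[A]\ge\frac12$ for every $A\in\cN_\eps$.
\end{proof}

\begin{remark}\label{rem:class}
(i) The proof of \eqref{repel} uses only the upper and lower bounds on the
covariance. In the same example, it therefore gives $\rho_\eps\to1=\rho^\dagger$
whenever $\eps^2I\le\sigma_\eps\sigma_\eps^T\le K^2\eps^2I$ with $K$ fixed. So for
the perturbations of \cite{KD}, including additive noise, \eqref{KD} is false under
(A1) and (L) alone. One must either assume more, for example that $v$ is constant,
or enlarge the class of noises as in Theorem \ref{thm:main}.

(ii) With the cost $1-r$, the same perturbations all give $\rho_\eps\to0=\rho^*$,
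although $v$ is not constant. So within this narrower class, constancy of $v$ is
sufficient for \eqref{KD} but not necessary.

(iii) The noises in Theorem \ref{thm:main} depend on $m$, $\sigma$ and $r$. Each is
Lipschitz, but we do not claim a Lipschitz bound that is uniform in $\eps$.
\end{remark}

\appendix
\section{The auxiliary Dirichlet problem}

\begin{lemma}\label{lem:dirichlet}
Assume (A1), and let $r$ be bounded. Each equation in \eqref{isaacs} has a solution
that is $C^2$ in the interior of $B_{n+1}$, is continuous on $B_{n+1}$, vanishes on
$\partial B_{n+1}$ and satisfies $\alpha|\varphi^\pm|\le\|r\|_\infty$.
\end{lemma}

\begin{proof}
This is the classical solvability of uniformly elliptic equations that are convex
or concave in the Hessian; see \cite{Sa}. We recall why no convexity in the
gradient is needed.

The operators are uniformly elliptic, strictly monotone in $\varphi$ and Lipschitz
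in the gradient, and their coefficients are Lipschitz in $x$. The domain is a ball.
So Perron's method gives a continuous viscosity solution $\varphi$ with zero
boundary values \cite{IL}. By uniform ellipticity, $\varphi$ has a locally H\"older
continuous gradient \cite{Sw}. Thus $f=\alpha\varphi-H(x,\nabla\varphi)$ is locally
H\"older continuous, and $\varphi$ is a viscosity solution of
$F(x,\nabla^2\varphi)=f(x)$, where $F$ is the second order part of the equation.
The operator $F$ is uniformly elliptic, is convex or concave in the Hessian, and
has Lipschitz coefficients. By the Evans--Krylov theorem and Caffarelli's Schauder
estimate \cite[Theorems 6.6 and 8.1]{CC}, $\varphi$ is $C^2$ in the interior.

At an interior maximum of $\varphi$, the equation gives
$\alpha\varphi\le H(x,0)\le\|r\|_\infty$. At an interior minimum it gives
$\alpha\varphi\ge-\|r\|_\infty$.
\end{proof}

\end{document}
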